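# A Short Convergence Proof for the Double Inertial Relaxed Projection Algorithm for Quasimonotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei, Liu and Wang proved a weak convergence theorem for a double inertial relaxed Tseng method with line search in a real Hilbert space. This note gives a short, self-contained proof over their whole parameter range. The operator is assumed to be quasimonotone, uniformly continuous on bounded sets, and demiclosed at zero on the feasible set. The dual problem is assumed to be solvable, with at most countably many feasible zeros of the operator outside its solution set. These hypotheses follow from the original ones. One inequality identifies the weak cluster points, and an intermediate value argument shows that there is only one. A planar example shows that the hypothesis on the zeros cannot be deleted.

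**Keywords:** Tseng's extragradient algorithm; quasimonotone mapping; weak convergence; variational inequality problem

## 0 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The Variational Inequality Problem (VIP) and its dual have the solution sets

$$S=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\},$$

$$S_D=\{x\in C:\langle Ay,y-x\rangle\ge0,\ \forall y\in C\}.$$

These sets coincide for continuous pseudomonotone mappings. For quasimonotone mappings, $S_D$ may be smaller than $S$. Projection methods control the distance to points of $S_D$, but their iterates may also cluster in

$$T=\{u\in C:Au=0\}\setminus S_D .$$

Tseng [1] replaced the second projection of the extragradient method [2] by an explicit correction:

$$s_n=P_C(v_n-\lambda Av_n),\qquad v_{n+1}=s_n+\lambda(Av_n-As_n).$$

Thong and Vuong [3] studied a line search version for non-Lipschitz pseudomonotone mappings. Liu and Yang [4] treated Lipschitz quasimonotone mappings with $T$ finite. Yao, Iyiola and Shehu [5] added two inertial steps to the subgradient extragradient method. Wei, Liu and Wang [6] combined these features in Algorithm 1 below and proved weak convergence when $T$ is finite.

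The proof in Ref. [6] follows the pattern of Ref. [4]. It identifies the weak cluster points through nested case distinctions. It then surrounds them by separated regions, shows that the iterates eventually lie in the union of those regions, and excludes jumps between them. The shortest version of this last stage known to me is that of Wang, Liu and Yang [7], for Lipschitz mappings without inertia. It replaces finiteness of $T$ by a separation condition, but still uses such regions, as do Refs. [8, 9].

The present proof makes four simplifications.

1. **Line search.** One lemma gives both termination and the limiting inequality. Residuals at different step sizes are never compared, so Lemma 5 of Ref. [6] is not needed.
2. **Inertia.** One energy inequality gives all the required limits. Neither the inertial sequence lemma nor a separate residual analysis (Lemmas 1 and 8 there) is needed.
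3. **Cluster points.** Along a subsequence whose weak limit is outside $S_D$, quasimonotonicity gives $r\|Ah_n\|\le\langle Ah_n,h_n-y\rangle$ for some $r>0$ and $y\in C$. This replaces the case analysis of the operator values in Lemma 9 there.
4. **Uniqueness.** Two weak cluster points would produce one on every hyperplane of a parallel family between them. This replaces the separated regions of Lemma 11 and Theorem 1 there.

The underlying ideas have earlier sources. Estimate (6) below is Tseng's [1], and examining the last rejected step is standard [3]. The energy method goes back to Alvarez and Attouch [10], and Lemma 3 streamlines the computation of Refs. [5, 6]. Lemma 4 is a sequential form of an argument from the existence theory of quasimonotone problems [11, 12]. Moving the test point in the direction of the operator also occurs in Refs. [4, 13]. The last step joins Opial's argument [14] to the scalar case of Ostrowski's theorem on connected cluster sets [15]. Bauschke, Dao and Moursi [16] combined that theorem with Fejér monotonicity in finite dimensions. The contribution here is the shorter proof assembled from these ideas. Only textbook facts about Hilbert spaces are used without proof.

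## 1 Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. A weak cluster point is the weak limit of a subsequence. We use the following standard facts [17]. Every bounded sequence has a weak cluster point, and converges weakly if it has only one. The set $C$ is weakly closed, and the projection $P_C$ is nonexpansive. For $x,y\in H$ and $t\in\mathbb R$,

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{1}$$

For $\rho>0$, write $J_\rho x=P_C(x-\rho Ax)$. By the characterization of the projection, $s=J_\rho x$ if and only if $s\in C$ and

$$\rho\langle Ax,s-y\rangle\le\langle x-s,s-y\rangle,\quad\forall y\in C. \tag{2}$$

In particular, $J_\rho x=x$ for $x\in S$. Adding $\rho\langle Ax,x-s\rangle$ to both sides of (2) and applying the Cauchy–Schwarz inequality gives

$$\langle Ax,x-y\rangle\le\frac{\|x-s\|}{\rho}\,\|s-y+\rho Ax\|,\quad\forall y\in C. \tag{3}$$

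**Definition 1** The mapping $A$ is quasimonotone on $H$ if

$$\langle Ay,x-y\rangle>0\ \Rightarrow\ \langle Ax,x-y\rangle\ge0,\quad\forall x,y\in H.$$

**Lemma 1** If $A$ is uniformly continuous on bounded sets, then $A$ is bounded on bounded sets and $S_D\cup T\subseteq S$.

**Proof** On the ball $\|x\|\le R$, choose $\delta>0$ such that $\|x-y\|\le\delta$ implies $\|Ax-Ay\|\le1$. Subdividing the segment $[0,x]$ gives $\|Ax\|\le\|A0\|+\lceil R/\delta\rceil$.

Clearly $T\subseteq S$. If $z\in S_D$ and $y\in C$, then $\langle A(z+t(y-z)),y-z\rangle\ge0$ for $0<t\le1$. Letting $t\to0$ gives $z\in S$. ∎

## 2 Algorithm and Convergence Analysis

**Assumptions:**

(A) $S_D\ne\varnothing$.

(B) $A$ is quasimonotone on $H$ and uniformly continuous on bounded subsets of $H$.

(C) If $\{x_k\}\subseteq C$, $x_k\rightharpoonup x$ and $Ax_k\to0$, then $Ax=0$.

(D) $T$ is at most countable.

(E) For some $\beta>2$ and all $n\ge1$:

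i. $0\le\sigma<\min\{1-\sqrt{2/\beta},\ \theta_1\}$;

ii. $0\le\theta_n\le\theta_{n+1}\le1$;

iii. $0<\xi\le\xi_n\le\xi_{n+1}<1/(1+\beta)$.

Given $\mu\in(0,1)$, call a step $\rho>0$ *accepted at* $x$ if

$$\rho\|Ax-AJ_\rho x\|\le\mu\|x-J_\rho x\|, \tag{4}$$

and *rejected at* $x$ otherwise.

**Algorithm 1** (Wei, Liu and Wang [6])

*Initialization:* Choose $\gamma>0$, $l,\mu\in(0,1)$ and $v_0,v_1\in H$. For $n=1,2,\dots$, perform the following steps.

*Step 1:* Set
$$p_n=v_n+\sigma(v_n-v_{n-1}),\qquad h_n=v_n+\theta_n(v_n-v_{n-1}).$$

*Step 2:* Let $\lambda_n$ be the first of $\gamma l,\gamma l^2,\dots$ that is accepted at $h_n$. Set
$$s_n=J_{\lambda_n}h_n,\qquad w_n=s_n+\lambda_n(Ah_n-As_n).$$

*Step 3:* Set
$$v_{n+1}=(1-\xi_n)p_n+\xi_nw_n .$$

**Remark 1** Conditions (A) and (E) are those of Ref. [6]. That paper requires $A$ to be quasimonotone and uniformly continuous on all of $H$, and $T$ to be finite, which gives (B) and (D). It also assumes sequential weak continuity of $A$ on $C$ and sequential weak lower semicontinuity of $\|A\cdot\|$. Either one implies (C). Thus Theorem 1 below contains Theorem 1 of Ref. [6]. The line search is printed there in Step 3, but it determines the current step $\lambda_n$, as inequality (26) of that paper shows.

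**Lemma 2** Assume (B). Let $\{x_k\}$ be bounded and $\rho_k\in(0,\gamma]$. Suppose that either

a) $\inf_k\rho_k>0$ and $x_k-J_{\rho_k}x_k\to0$; or

b) $\rho_k\to0$ and each $\rho_k$ is rejected at $x_k$.

Then

$$\limsup_{k\to\infty}\langle Ax_k,x_k-y\rangle\le0,\quad\forall y\in C. \tag{5}$$

Moreover, the line search in Step 2 always terminates.

**Proof** Put $t_k=J_{\rho_k}x_k$. By Lemma 1, the sequences $\{Ax_k\}$, $\{t_k\}$ and $\{At_k\}$ are bounded. By (3), it therefore suffices to show that $\|x_k-t_k\|/\rho_k\to0$. This is immediate under a). Under b),

$$\mu\,\frac{\|x_k-t_k\|}{\rho_k}<\|Ax_k-At_k\| .$$

The right side is bounded, so $x_k-t_k\to0$. By uniform continuity, the right side then tends to $0$. This proves (5).

If every $\gamma l^k$ were rejected at a point $x$, then b) would hold with $x_k=x$ and $\rho_k=\gamma l^k$. Hence $x=\lim t_k\in C$, and $x\in S$ by (5). But then $J_\rho x=x$ for all $\rho>0$, so every step is accepted, a contradiction. ∎

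**Lemma 3** Assume (A), (B) and (E). Then $\{v_n\}$ is bounded, $v_{n+1}-v_n\to0$ and $h_n-s_n\to0$. Moreover, $\lim_n\|v_n-z\|$ exists for every $z\in S_D$.

**Proof** Fix $z\in S_D$. Put $\varphi_n=\|v_n-z\|^2$, $d_n=v_n-v_{n-1}$ and

$$a_n=\sigma+\xi_n(\theta_n-\sigma),\qquad \kappa=\beta(1-\sigma),\qquad\zeta=\beta(1-\sigma)^2-2 .$$

By (E), $\zeta>0$, and $\{a_n\}$ is nonnegative and nondecreasing, with limit $a\le\sigma+\frac{1-\sigma}{1+\beta}<1$.

Expand $\|w_n-z\|^2$ and use $\langle As_n,s_n-z\rangle\ge0$, (2) and (4):

$$\begin{aligned}\|w_n-z\|^2&\le\|s_n-z\|^2+2\langle h_n-s_n,s_n-z\rangle+\mu^2\|h_n-s_n\|^2\\&=\|h_n-z\|^2-(1-\mu^2)\|h_n-s_n\|^2.\end{aligned} \tag{6}$$

Since $\xi_n(w_n-p_n)=d_{n+1}-\sigma d_n$ and $(1-\xi_n)/\xi_n>\beta$, identity (1) and inequality (6) give

$$\begin{aligned}\varphi_{n+1}\le{}&(1-\xi_n)\|p_n-z\|^2+\xi_n\|h_n-z\|^2\\&-\beta\|d_{n+1}-\sigma d_n\|^2-\xi(1-\mu^2)\|h_n-s_n\|^2.\end{aligned} \tag{7}$$

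By (1) and by $2\langle d_{n+1},d_n\rangle\le\|d_{n+1}\|^2+\|d_n\|^2$, respectively,

$$\|v_n+td_n-z\|^2\le\varphi_n+t(\varphi_n-\varphi_{n-1})+2\|d_n\|^2\qquad(0\le t\le1),$$

$$\beta\|d_{n+1}-\sigma d_n\|^2\ge\kappa\|d_{n+1}\|^2-\kappa\sigma\|d_n\|^2 .$$

Insert these bounds in (7), with $t=\sigma$ for $p_n$ and $t=\theta_n$ for $h_n$:

$$\varphi_{n+1}-a_n\varphi_n+\kappa\|d_{n+1}\|^2\le\varphi_n-a_n\varphi_{n-1}+(2+\kappa\sigma)\|d_n\|^2-\xi(1-\mu^2)\|h_n-s_n\|^2 .$$

Define $E_n=\varphi_n-a_n\varphi_{n-1}+\kappa\|d_n\|^2$. Since $a_{n+1}\ge a_n$ and $2+\kappa\sigma=\kappa-\zeta$,

$$E_{n+1}\le E_n-\zeta\|d_n\|^2-\xi(1-\mu^2)\|h_n-s_n\|^2. \tag{8}$$

In particular, $\varphi_n\le a\varphi_{n-1}+E_1$, so $\{\varphi_n\}$ is bounded. Thus $\{E_n\}$ is bounded below and converges, and (8) gives $d_n\to0$ and $h_n-s_n\to0$.

Because $\{v_n\}$ is bounded and $d_n\to0$, we have $\varphi_n-\varphi_{n-1}\to0$. Hence $E_n=(1-a)\varphi_n+o(1)$, and $\{\varphi_n\}$ converges. ∎

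**Lemma 4** Assume (A), (B), (C) and (E). Then every weak cluster point $u$ of $\{v_n\}$ lies in $S_D\cup T$.

**Proof** Throughout this proof, $n$ runs along a subsequence on which $v_n\rightharpoonup u$ and $\lambda_n$ converges. By Lemma 3, $h_n\rightharpoonup u$ and $s_n\rightharpoonup u$, so $u\in C$.

If $\lim\lambda_n>0$, Lemma 2a) applies to $h_n$ and $\lambda_n$. Otherwise, $\lambda_n/l$ is rejected at $h_n$ for large $n$, and Lemma 2b) applies. Either way,

$$\limsup_n\langle Ah_n,h_n-y\rangle\le0,\quad\forall y\in C. \tag{9}$$

Suppose that $u\notin S_D$. Then some $y\in C$ satisfies

$$\lim_n\langle Ay,h_n-y\rangle=\langle Ay,u-y\rangle>0 .$$

Since $A$ is continuous at $y$ and $\{h_n\}$ is bounded, there are $r>0$ and $N$ such that $\langle Ay',h_n-y'\rangle>0$ whenever $y'\in H$, $\|y'-y\|\le r$ and $n\ge N$. Quasimonotonicity gives $\langle Ah_n,h_n-y'\rangle\ge0$. Minimizing over $y'$ in this ball yields

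$$r\|Ah_n\|\le\langle Ah_n,h_n-y\rangle,\quad n\ge N. \tag{10}$$

By (9) and (10), $Ah_n\to0$. Uniform continuity gives $As_n\to0$, so $Au=0$ by (C). Thus $u\in T$. ∎

**Theorem 1** Under Assumptions (A)–(E), Algorithm 1 is well defined and $\{v_n\}$ converges weakly to a point of $S$.

**Proof** By Lemmas 1–4, the sequence is well defined and bounded, and its weak cluster points lie in $S_D\cup T\subseteq S$. It remains to show that there is only one.

Suppose that $u\ne u'$ are weak cluster points. Put $e=u'-u$, and take any $c$ in the nonempty interval $(\langle u,e\rangle,\langle u',e\rangle)$. The numbers $\langle v_n,e\rangle$ lie infinitely often on each side of $c$, so

$$\langle v_n,e\rangle\le c<\langle v_{n+1},e\rangle$$

for infinitely many $n$. Along these indices $\langle v_n,e\rangle\to c$, because $v_{n+1}-v_n\to0$. A further subsequence converges weakly to a point $u_c$ with $\langle u_c,e\rangle=c$.

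This gives uncountably many distinct weak cluster points $u_c$. By (D), two of them, say $z\ne z'$, lie in $S_D$. By Lemma 3, the sequence

$$2\langle v_n,z-z'\rangle=\|v_n-z'\|^2-\|v_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Taking its limit along subsequences that converge weakly to $z$ and to $z'$ gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$. Hence $z=z'$, a contradiction. ∎

## 3 Example

The following example is not part of the proof. It shows that (D) cannot be deleted, even for a Lipschitz mapping in the plane. The iterates circle the origin, much like the abstract Fejér monotone sequence in Example 2.10 of Ref. [16].

**Example 1** Let $H=C=\mathbb R^2$, identified with the complex plane, and let $B$ be the closed unit disc. Define

$$Ax=i(x-P_Bx)=i\psi(|x|)x,$$

where $\psi(r)=0$ for $r\le1$ and $\psi(r)=1-1/r$ for $r>1$.

The mapping $A$ is 1-Lipschitz, because $I-P_B$ is. It is quasimonotone, because $\psi\ge0$ and $\langle iy,x-y\rangle=\langle ix,x-y\rangle$. Also $0\in S_D$, because $\langle Ay,y\rangle=0$. Thus (A), (B) and (C) hold.

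Take $v_0=v_1=2$ and

$$\beta=8,\quad\sigma=\tfrac49,\quad\theta_n=1,\quad\xi_n=\tfrac1{10},\quad\gamma=1,\quad l=\mu=\tfrac12 .$$

Then (E) holds, $\lambda_n=\frac12$, $h_1=2$ and

$$h_{n+1}=2v_{n+1}-v_n=\tfrac45h_n+\tfrac15w_n=h_n-\tfrac1{10}As_n .$$

With $b_n=\frac12\psi(|h_n|)$ and $c_n=\frac1{10}\psi(|s_n|)$, the iteration becomes

$$s_n=(1-ib_n)h_n,\qquad h_{n+1}=(1-b_nc_n-ic_n)h_n .$$

If $|h_n|>1$, then $b_n|h_n|=\frac12(|h_n|-1)$, and so

$$|h_{n+1}|-1\ge(1-c_n/2)(|h_n|-1).$$

By induction, $|h_n|>1$ for all $n$. If $\sum c_n$ were finite, the same inequality would give $\inf|h_n|>1$. Since $|s_n|\ge|h_n|$, this would force $\inf c_n>0$, a contradiction. Hence $\sum c_n=\infty$.

Each step turns $h_n$ clockwise through an angle between $\arctan c_n$ and $\pi/4$. Therefore $\{h_n\}$ winds around the origin infinitely often while staying outside $B$, and it does not converge. Since $h_n=2v_n-v_{n-1}$, neither does $\{v_n\}$.

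## 4 Conclusions

The convergence theorem of Wei, Liu and Wang follows from a line search estimate, the energy inequality (8), the quasimonotonicity bound (10), and an intermediate value argument. The proof covers their full parameter range. It needs uniform continuity only on bounded sets, replaces their two weak continuity hypotheses by (C), and allows $T$ to be countable. Example 1 shows that convergence can fail when no condition is placed on $T$.
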